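\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{\textbf{H}\hspace{-4pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Es}{\mathsf{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\gen}{\mathscr{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\vi}{\sigma^2_\infty}
\newcommand{\vl}{\sigma^2_{\mathrm{loc}}}
\newcommand{\Mal}{\nabla^{\mathrm{M}}}
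\newcommand{\HS}{\mathrm{HS}}
\newcommand{\gzv}{g_{\mathrm{zv}}}
\newcommand{\cn}[1]{[\![#1]\!]}
\newcommand{\Hyp}[1]{\textbf{H}\ref{#1}}

\title{Langevin control variates remove critical slowing down\\ from the MCMC variance of convex gradient fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the massless gradient field on a torus of side $L$ in dimension $d\geq2$, with a translation invariant, uniformly convex interaction whose second and third derivatives are bounded. For the Langevin diffusion, the Gibbs sampler and the single-site Metropolis algorithm, a fixed non-constant polynomial of the lowest Fourier modes has asymptotic variance of order $L^2$. We prove that a fixed number of control variates, fitted by minimizing the asymptotic variance of the diffusion, reduces this to $O(1)$ if $d\geq3$ and to $O(\log L)$ if $d=2$. For non-quadratic interactions, the same control variates fitted by the Zero Variance method leave the order $L^2$ unchanged. The coefficients can be learned from the run itself: for $d\geq3$ and a stationary start, accuracy $\varepsilon$ takes $O(L^2+\varepsilon^{-2})$ sweeps in place of $L^2\varepsilon^{-2}$. For linear observables and $d\geq4$, the variance bound needs no translation invariance. The interaction is never assumed to be close to quadratic.
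\end{abstract}

\section{Introduction}

Consider a probability measure $\pi$ on a Euclidean space, with density proportional to $\rme^{-U}$. Markov chain Monte Carlo (MCMC) estimates $\pi(f)$ by averaging $f$ along a Markov process that preserves $\pi$. After a long time $T$, the mean square error is close to the asymptotic variance of $f$ divided by $T$. We write $\vi(f)$ for the asymptotic variance of the Langevin diffusion
\begin{equation}\label{eq:sde}
\rmd\phi_t=-\nabla U(\phi_t)\,\rmd t+\sqrt2\,\rmd B_t ,
\end{equation}
whose generator is $\gen g=\Delta g-\ps{\nabla U}{\nabla g}$. Since $\pi(\gen g)=0$, one may average $f+\gen g$ in place of $f$. The Zero Variance method \cite{AC,MSI} picks $g$ in a given family so as to minimize $\Var_\pi(f+\gen g)$. Brosse, Durmus, Meyn, Moulines and Radhakrishnan \cite{BDMMR} proposed to minimize $\vi(f+\gen g)$, and observed that this can be done without solving Poisson's equation. We call this the Langevin criterion.

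The analysis in \cite{BDMMR} concerns a fixed target and a vanishing step size, and in the experiments reported there the two criteria differ by a factor of at most five. Two basic questions remain. Can a small family of control variates cancel the autocorrelation of a slowly mixing, high dimensional, non-Gaussian system? Can the choice of criterion change the order of magnitude of the error?

We answer both questions positively for a standard model of critical slowing down, the gradient field (or $\nabla\phi$ interface model). Let $\T=(\mathbb{Z}/L\mathbb{Z})^d$, with $d\geq2$, $L\geq3$ and $N=L^d$ sites. Let $\Es$ be the set of positively oriented nearest neighbour edges, and put $\D\phi(e)=\phi(x')-\phi(x)$ for $e=(x,x')$. The state space and the potential are
\begin{equation}\label{eq:model}
\Hs=\Big\{\phi\in\R^{\T}:\sum_x\phi(x)=0\Big\},\qquad U(\phi)=\sum_{e\in\Es}V_e(\D\phi(e)),
\end{equation}
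where the $V_e$ are uniformly convex with bounded second and third derivatives. Local samplers need a time of order $L^2$ to move the long waves of $\phi$.

Suppose that the model is translation invariant and that the $V_e$ are not quadratic. Let $f$ be a fixed non-constant polynomial of the lowest Fourier modes, each scaled to have variance of order one. Let $g$ range over the polynomials of the same degree in the same modes, a family whose dimension does not depend on $L$. Our main result gives the following asymptotic variances for large $L$.
\begin{center}
\begin{tabular}{c|ccc}
 & no control variate & Zero Variance & Langevin criterion\\ \hline
$d\geq3$ & $\asymp L^2$ & $\asymp L^2$ & $\asymp1$\\
$d=2$ & $\asymp L^2$ & $\asymp L^2$ & $O(\log L)$
\end{tabular}
\end{center}
The table also holds for the Gibbs sampler and the single-site Metropolis algorithm, with time counted in sweeps and with the control variates computed for the diffusion. Post-processing alone thus lowers the exponent of the variance from $2$ to $0$, provided that the Langevin criterion is used. The main ingredient is a non-perturbative bound on the fluctuations of the linear response of \eqref{eq:sde}.

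Section~\ref{sec:method} recalls the method and discusses earlier work. Section~\ref{sec:results} states the results. They are proved in Section~\ref{sec:proofs} from the fluctuation bound, which is established in Section~\ref{sec:fluct}. An estimate of Meyers type is deferred to the Appendix.

\subsection*{Notation}

The symbols $\nabla$ and $\Delta$ refer to Euclidean variables, and $\D$ to the lattice. We write $\D^*$ for the adjoint of $\D$ and $Q=\D^*\D$. A function on $\Es$ is identified with the corresponding multiplication operator. The $\ell^r$ norm is $|\cdot|_r$, with $|\cdot|=|\cdot|_2$, and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. The $\mathrm{L}^q$ norm of a random variable, or of the length of a random vector, is $\|\cdot\|_q$. Functions on $\Hs$ are viewed as random variables under $\pi$, and $\Sigma$ is the covariance operator of $\pi$. The indicators of a site and of an edge are $\delta_x$ and $\delta_e$, and $\bar\delta_x=\delta_x-1/N\in\Hs$. The class $\mathrm{C}^k_{\mathrm{poly}}$ consists of the $\mathrm{C}^k$ functions whose derivatives of order at most $k$ grow at most polynomially. The relations $\lesssim$, $\gtrsim$, $\asymp$ and the letters $c,C$ involve positive constants that never depend on $L$. Finally,
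\[
\mu_L=\log L\quad\text{if }d=2,\qquad\mu_L=1\quad\text{if }d\geq3 .
\]

\section{Langevin-based control variates}\label{sec:method}

\subsection{Method}

For $f\in\mathrm{L}^2(\pi)$, let $\hat f$ solve $\gen\hat f=\pi(f)-f$ and put
\[
\|f\|_{-1}=\sup\{\Cov_\pi(f,\psi):\psi\in\mathrm{C}^1_{\mathrm{poly}},\ \|\nabla\psi\|_2\leq1\}.
\]
The identity $\pi(\psi\gen g)=-\pi(\ps{\nabla\psi}{\nabla g})$ gives, as in \cite{BDMMR},
\begin{equation}\label{eq:variance}
\vi(f)=2\|f\|_{-1}^2=2\|\nabla\hat f\|_2^2,\qquad
\vi(f+\gen g)=2\|\nabla\hat f-\nabla g\|_2^2 .
\end{equation}
Let $\mathcal G$ be a finite dimensional space of polynomials. Denote by $g^\star$ a minimizer of $\vi(f+\gen g)$ over $\mathcal G$, and by $\gzv$ a minimizer of $\Var_\pi(f+\gen g)$. They are characterized by
\begin{equation}\label{eq:normal}
\Cov_\pi(f+\gen g^\star,\psi)=0,\qquad\Cov_\pi(f+\gen\gzv,\gen\psi)=0\qquad\text{for all }\psi\in\mathcal G .
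\end{equation}

These equations suggest why the criteria differ. When $\mathcal G$ consists of slow variables, the first one leaves a residual that is uncorrelated with them, and the second does not. For example, if $f=\ps h\cdot$ and $\mathcal G$ is the space of linear functions, then
\[
g^\star=\ps{\Sigma h}{\cdot},\qquad\gzv=\ps{\pi(\nabla^2U)^{-1}h}{\cdot}.
\]
The first uses the effective stiffness $\Sigma^{-1}$ of the field, and the second uses the arithmetic mean of the local stiffness. They coincide for a Gaussian target.

Orthogonality alone does not imply a small asymptotic variance. The residual can still be correlated with nonlinear functions of the modes of every wavelength between $1$ and $L$. Bounding all these correlations is the main task of this paper.

\subsection{Comparison with earlier work}

The classical remedies for critical slowing down modify the sampler, as in Fourier acceleration \cite{Bat} and multigrid Monte Carlo \cite{GS}. They are available for \eqref{eq:model}. Our question is what can be recovered from the output of an unmodified local sampler.

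Control variates for lattice fields have been developed numerically in \cite{BLY,BCNS}, and perturbatively around a solvable dynamics in \cite{RS}. For product targets, \cite{MV} uses the Langevin Poisson equation to offset the small steps of the Random Walk Metropolis algorithm. There the diffusion mixes in bounded time, whereas here it is itself slow. We know of no earlier proof that control variates remove critical slowing down from the variance in a non-Gaussian massless model.

The closest mathematical results concern the gradient field itself. Its Gaussian scaling limit was obtained in \cite{NS} by homogenizing the Helffer--Sj\"ostrand equation, and its equilibrium dynamical fluctuations in \cite{GOS}. That a local force may be replaced by its linear projection, with an error $o(L^2)$ in our normalization, is the Boltzmann--Gibbs principle, which goes back to \cite{BR}. Homogenization estimates with a small algebraic rate were proved in \cite{CF,AW}. Quantitative estimates for the nonlinear hydrodynamic limit were proved in \cite{AD}. Theorem~\ref{thm:linear} below is a Boltzmann--Gibbs principle with the full gain $L^{-2}$, up to a logarithm if $d=2$.

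Our proof borrows from quantitative stochastic homogenization. The combination of a concentration inequality with Meyers and Green function estimates is due to Naddaf and Spencer and to Gloria and Otto \cite{GO}. The absorption argument based on the logarithmic Sobolev inequality is due to Marahrens and Otto \cite{MO}. Here the coefficients depend on time and have long range correlations, so we differentiate with respect to the driving Brownian motion.

\section{Asymptotic variances on large lattices}\label{sec:results}

From now on $U$ is given by \eqref{eq:model}.

\begin{assumption}\label{H1}
There are $0<m\leq M$ such that every $V_e$ is $\mathrm{C}^3$, with $m\leq V_e''\leq M$ and $|V_e'''|\leq M$.
\end{assumption}

\begin{assumption}\label{H2}
The potential $V_e$ depends only on the direction of $e$, and not on $L$.
\end{assumption}

The ratio $M/m$ is arbitrary and the potentials need not be even. Under \Hyp{H1} alone, the model may contain any external field and any frozen disorder. We begin with linear observables.

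\begin{theorem}\label{thm:linear}
Assume \Hyp{H1}. For $h\in\Hs$, let $f=\ps h\cdot$ and $g^\star=\ps{\Sigma h}{\cdot}$. The following bounds hold, with $\alpha\in(0,1/2)$ and all constants depending only on $d,m,M$.
\begin{enumerate}[(i)]
\item If $h$ is a top eigenvector of $\Sigma$, then $\vi(f)\gtrsim L^2\Var_\pi(f)$.
\item For every $h$, $\vi(f+\gen g^\star)\lesssim L^{\max(4-d-2\alpha,\,0)}\Var_\pi(f)$.
\item If \Hyp{H2} also holds, then $\vi(f+\gen g^\star)\lesssim\mu_L\Var_\pi(f)$ for every $h$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:response}.
\end{proof}

We turn to nonlinear observables. Fix integers $R,n\geq1$ and let $L>2R$. Let $h_1,\dots,h_p$ be the orthonormal cosine and sine modes with wave vectors $2\pi j/L$, where $j\in\mathbb{Z}^d$ is taken up to sign and $0<|j|_\infty\leq R$. Their number $p=(2R+1)^d-1$ does not depend on $L$. Put
\[
y_i=L^{-1}\ps{h_i}{\phi},\qquad z_i=L\ps{h_i}{\nabla U(\phi)} .
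\]
We take $f=F(y)$, where $F$ is a fixed non-constant polynomial of degree at most $n$. The basic example is $f=y_1^2$, whose mean is the rescaled susceptibility at low momentum. The family $\mathcal G$ consists of the functions $g=L^2G(y)$, where $G$ is a polynomial of degree at most $n$ with $G(0)=0$. Then
\begin{equation}\label{eq:Lg}
\gen g=\Delta G(y)-\sum_{i=1}^p\partial_iG(y)\,z_i .
\end{equation}
In the following statements, constants may also depend on $R,n,F$.

\begin{theorem}\label{thm:poly}
Assume \Hyp{H1} and \Hyp{H2}, and let $f$ and $\mathcal G$ be as above. Then:
\begin{enumerate}[(i)]
\item $\vi(f)\asymp L^2$.
\item $\vi(f+\gen g^\star)\lesssim\mu_L$.
\item If none of the $V_e$ is quadratic, then for all large $L$,
\[
\vi(f+\gen\gzv)\asymp L^2\qquad\text{and}\qquad\vi(f+\gen g^\star)\gtrsim1 ,
\]
with constants that also depend on the potentials.
\end{enumerate}
\end{theorem}
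\begin{proof}
See Section~\ref{sec:proof-poly}.
\end{proof}

The bound in (ii) is therefore sharp for $d\geq3$. We do not prove that the logarithm is needed for $d=2$.

Next we consider algorithms that can be run exactly. A \emph{local sampler} updates each site $x$ at the rings of an independent Poisson clock of rate one, so one unit of time is one sweep. The update moves $\phi$ along the line $\phi+\R\bar\delta_x$. It uses a kernel that is reversible for the conditional law of $\pi$ on this line and has spectral gap at least a fixed $\gamma>0$. The Gibbs sampler has $\gamma=1$. The Metropolis update with a Gaussian proposal of fixed variance also qualifies. Indeed, the conditional potentials have second derivative in $[2dm,2dM]$, and by \cite{ALPW} the gap is bounded below in terms of these two numbers and the proposal variance. Let $\vl$ denote the asymptotic variance of a local sampler.

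\begin{proposition}\label{prop:local}
Assume \Hyp{H1}. For every local sampler and every $f\in\mathrm{L}^2(\pi)$,
\[
dm\,\vi(f)\leq\vl(f)\leq2\gamma^{-1}\{\Var_\pi(f)+dM\,\vi(f)\}.
\]
Theorems~\ref{thm:linear} and~\ref{thm:poly} remain true with $\vl$ in place of $\vi$, for the same $g^\star$ and $\gzv$, with constants that also depend on $\gamma$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof-rest}.
\end{proof}

After a single-site move, $y$ and $z$ can be updated in $O(1)$ operations. Evaluating \eqref{eq:Lg} thus changes the cost of a sweep only by a constant factor.

The coefficients of $g^\star$ are unknown in practice. Let $\hat\pi_T$ denote the time average over $[0,T]$. Define $(\hat c_T,\hat g_T)\in\R\times\mathcal G$ by the square linear system
\begin{equation}\label{eq:estimator}
\hat\pi_T\big((f+\gen\hat g_T-\hat c_T)\,\Psi(y)\big)=0\qquad\text{for all monomials $\Psi$ of degree at most $n$},
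\end{equation}
and set $\hat c_T=0$ if the system is singular. This is the empirical form of the first equation in \eqref{eq:normal}, in the manner of temporal difference methods \cite[Section 11.5]{Meyn}.

\begin{theorem}\label{thm:data}
Assume \Hyp{H1} and \Hyp{H2}, and let $f$ and $\mathcal G$ be as in Theorem~\ref{thm:poly}. For the Langevin diffusion or a local sampler started from $\pi$, and all $T,\varepsilon>0$,
\[
\mathbb{P}\big(|\hat c_T-\pi(f)|>\varepsilon\big)\lesssim\frac{L^2+\mu_L\varepsilon^{-2}}{T}.
\]
In contrast, $\E|\hat\pi_T(f)-\pi(f)|^2\gtrsim\min(1,L^2/T)$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-rest}.
\end{proof}

The relaxation time $L^2$ is thus paid once, and no longer for each effective sample. The burn-in is not shortened.

Finally, the law of $y$ need not be close to Gaussian. The next result covers posterior distributions, possibly multimodal, built from the prior $\pi$ and a likelihood that depends on the long waves. It concerns the diffusion, and $G$ is no longer a polynomial.

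\begin{proposition}\label{prop:post}
Assume \Hyp{H1} and \Hyp{H2}. Fix a smooth function $\Phi$ on $\R^p$ that is bounded together with its derivatives, and a non-constant $F\in\mathrm{C}^1_{\mathrm{poly}}(\R^p)$. Let $\gen_\Phi$ and $\sigma^2_\Phi$ be the generator and the asymptotic variance of the Langevin diffusion with potential $U+\Phi(y)$, and let $f=F(y)$. Then $\sigma_\Phi^2(f)\asymp L^2$, and there is $G\in\mathrm{C}^2_{\mathrm{poly}}(\R^p)$ such that $g=L^2G(y)$ satisfies $\sigma^2_\Phi(f+\gen_\Phi g)\lesssim\mu_L$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof-rest}.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

Write $a(e)=V_e''(\D\phi(e))$. Then $\nabla^2U=\D^*a\D$, so $mQ\preceq\nabla^2U\preceq MQ$. On $\Hs$, the smallest eigenvalue of $Q$ is $4\sin^2(\pi/L)\geq16L^{-2}$, and $Q\preceq4d$. The Brascamp--Lieb inequality \cite{BL} gives
\begin{equation}\label{eq:BL}
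\Var_\pi(\psi)\leq m^{-1}\pi(\ps{\nabla\psi}{Q^{-1}\nabla\psi})\lesssim L^2\|\nabla\psi\|_2^2,
\qquad\text{hence}\qquad\|f\|_{-1}\lesssim L\|f\|_2 .
\end{equation}
Together with the Cram\'er--Rao inequality $\Sigma\succeq\pi(\nabla^2U)^{-1}$, it yields
\begin{equation}\label{eq:Sigma}
M^{-1}Q^{-1}\preceq\Sigma\preceq m^{-1}Q^{-1}.
\end{equation}
We also use Bochner's identity \cite{BGL}: for $\psi\in\mathrm{C}^2_{\mathrm{poly}}$,
\begin{equation}\label{eq:Bochner}
\|\gen\psi\|_2^2=\pi(\|\nabla^2\psi\|_{\HS}^2)+\pi(\ps{\nabla\psi}{\nabla^2U\,\nabla\psi}).
\end{equation}
Under \Hyp{H2}, $\pi$ is translation invariant. It is then centred, and the real Fourier modes are eigenvectors of $\Sigma$.

\subsection{The response field and the proof of Theorem~\ref{thm:linear}}\label{sec:response}

Let $(\phi_t)_{t\in\R}$ be the stationary solution of \eqref{eq:sde} driven by a two-sided Brownian motion in $\Hs$. The flow contracts at rate at least $16mL^{-2}$, so this solution is a function of the increments of $B$, obtained by starting the equation at time $-\infty$. Put $a_t(e)=V_e''(\D\phi_t(e))$. Let $P_{s,t}$, $s\leq t$, be the propagator of $\partial_tu=-\D^*a_t\D u$, which is the Jacobian of the flow. For $h\in\Hs$, define the response field and its fluctuation by
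\[
v_t=\int_{-\infty}^tP_{s,t}h\,\rmd s,\qquad\chi_h=v_0-\E v_0 .
\]
The process $v$ is stationary, satisfies $|v_t|\lesssim L^2|h|$, and solves
\begin{equation}\label{eq:v}
\partial_tv=-\D^*a_t\D v+h .
\end{equation}
The next lemma is a form of the Helffer--Sj\"ostrand representation; compare \cite{NS,GOS}.

\begin{lemma}\label{lem:rep}
Assume \Hyp{H1}, and let $\eta_h=\ps{h}{\phi-\pi(\phi)}-\ps{\Sigma h}{\nabla U}$. For all $\psi\in\mathrm{C}^1_{\mathrm{poly}}$,
\begin{equation}\label{eq:rep}
\pi(\eta_h\psi)=\E\ps{\chi_h}{\nabla\psi(\phi_0)} .
\end{equation}
Moreover,
\begin{equation}\label{eq:energy-v}
\E|\D v_0|^2\leq m^{-1}\ps h{\Sigma h}.
\end{equation}
\end{lemma}
\begin{proof}
Let $f=\ps h\cdot$. Differentiating the flow and using stationarity,
\[
\Cov_\pi(f,\psi)=\int_0^\infty\pi(\ps h{\nabla\rme^{t\gen}\psi})\,\rmd t
=\int_0^\infty\E\ps{P_{0,t}h}{\nabla\psi(\phi_t)}\,\rmd t=\E\ps{v_0}{\nabla\psi(\phi_0)} .
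\]
Taking $\psi$ linear shows that $\E v_0=\Sigma h$. Subtracting $\pi(\psi\ps{\Sigma h}{\nabla U})=\pi(\ps{\Sigma h}{\nabla\psi})$ gives \eqref{eq:rep}. Finally, $\E|v_t|^2$ is constant, so \eqref{eq:v} gives $\E\ps{\D v_0}{a_0\D v_0}=\ps h{\E v_0}$, which implies \eqref{eq:energy-v}.
\end{proof}

The following bound is the core of the paper. Its constants depend only on $d,m,M$.

\begin{proposition}\label{prop:fluct}
Assume \Hyp{H1}.
\begin{enumerate}[(i)]
\item There is $\alpha\in(0,1/2)$ such that $\|\chi_h\|_2^2\lesssim L^{\max(4-d-2\alpha,\,0)}\ps h{\Sigma h}$ for all $h\in\Hs$.
\item Under \Hyp{H2}, $\|\chi_h\|_2^2\lesssim\mu_L\ps h{\Sigma h}$ for all $h\in\Hs$. If $h$ is a real Fourier mode, then also $\|\chi_h\|_4^2\lesssim\mu_L\ps h{\Sigma h}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{sec:fluct}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
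Testing $f$ against itself gives
\begin{equation}\label{eq:lower}
\vi(f)\geq2\Var_\pi(f)^2/\|\nabla f\|_2^2 .
\end{equation}
With \eqref{eq:Sigma}, this proves (i). Next, $f+\gen g^\star=\pi(f)+\eta_h$, and $\|\eta_h\|_{-1}\leq\|\chi_h\|_2$ by \eqref{eq:rep}. So (ii) and (iii) follow from Proposition~\ref{prop:fluct}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}\label{sec:proof-poly}

By \eqref{eq:Sigma}, $\Sigma h_i=L^2\kappa_ih_i$ with $\kappa_i\asymp1$. The law of $y$ is centred and log-concave with covariance $\operatorname{diag}(\kappa_i)$. Hence its moments are bounded, and its density is bounded below on a fixed ball, uniformly in $L$ \cite[Section 5]{LV}. Write $\cn\Psi$ for the Euclidean norm of the coefficients of a polynomial $\Psi$. For each fixed degree and each fixed $q\in[1,\infty)$, it follows that
\begin{equation}\label{eq:equiv}
\|\Psi(y)\|_q\asymp\cn\Psi .
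\end{equation}
The moments of $z_i$ are bounded too. Indeed, the inequality
\[
U(\phi-tLh_i)\leq U(\phi)-tz_i+t^2ML^2|\D h_i|^2/2
\]
gives $\pi(\rme^{tz_i})\leq\rme^{Ct^2}$ for all $t\in\R$.

Put $\eta_i=y_i-\kappa_iz_i$. This is the function $\eta_h$ of Lemma~\ref{lem:rep} for $h=h_i/L$.

\begin{lemma}\label{lem:product}
Assume \Hyp{H1} and \Hyp{H2}, and fix $k$. Let $\Psi\in\mathrm{C}^1(\R^p)$ satisfy $|\Psi(y)|+|\nabla\Psi(y)|\leq K(1+|y|)^k$. Then for all $\psi\in\mathrm{C}^1_{\mathrm{poly}}$,
\[
|\pi(\Psi(y)\eta_i\psi)|\lesssim K\sqrt{\mu_L}\,\big(\|\nabla\psi\|_2+L^{-1}\|\psi\|_2\big).
\]
In particular, $|\pi(\Psi(y)\eta_i)|\lesssim K\sqrt{\mu_L}/L$ and $\|\Psi(y)\eta_i\|_{-1}\lesssim K\sqrt{\mu_L}$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:rep} to the test function $\Psi(y)\psi$. Its gradient has length at most $|\Psi(y)||\nabla\psi|+L^{-1}|\nabla\Psi(y)||\psi|$. By Proposition~\ref{prop:fluct}, $\|\chi_{h_i/L}\|_4\lesssim\sqrt{\mu_L}$. H\"older's inequality with exponents $4,4,2$ gives the first claim. For the other two, take $\psi=1$, or take $\psi$ centred and use \eqref{eq:BL}.
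\end{proof}

For $g=L^2G(y)\in\mathcal G$, denote the residual by $\rho_G=f-\pi(f)+\gen g$. By \eqref{eq:Lg},
\begin{equation}\label{eq:residual}
\rho_G=A(y)+\sum_i\kappa_i^{-1}\partial_iG(y)\,\eta_i,\qquad
A=F-\pi(f)+\Delta G-\sum_i\kappa_i^{-1}y_i\partial_iG .
\end{equation}
Note that $A$ is a polynomial of degree at most $n$. Let $G^\star$ and $\rho^\star$ correspond to $g^\star$.

\begin{lemma}\label{lem:optimal}
Assume \Hyp{H1} and \Hyp{H2}. For every monomial $\Psi$ of degree at most $n$,
\[
\pi(\rho^\star\Psi(y))=0,\qquad\|\rho^\star\Psi(y)\|_2\lesssim1,\qquad\|\rho^\star\Psi(y)\|_{-1}\lesssim\sqrt{\mu_L}.
\]
\end{lemma}
\begin{proof}
The first claim is \eqref{eq:normal}. By \eqref{eq:variance}, $\nabla g^\star$ is an orthogonal projection of $\nabla\hat f$. Therefore
\[
L\|\nabla G^\star(y)\|_2=\|\nabla g^\star\|_2\leq\|f\|_{-1}\lesssim L .
\]
So $\cn{G^\star}\lesssim1$, and the second claim follows from \eqref{eq:Lg}.

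Let $A$ correspond to $G^\star$. Since $\pi(\rho^\star A(y))=0$, Lemma~\ref{lem:product} gives
\[
\cn A^2\asymp\pi(A(y)^2)=-\sum_i\kappa_i^{-1}\pi\big(A(y)\,\partial_iG^\star(y)\,\eta_i\big)\lesssim\cn A\sqrt{\mu_L}/L .
\]
Thus $\cn A\lesssim\sqrt{\mu_L}/L$, and $\|A(y)\Psi(y)\|_{-1}\lesssim\sqrt{\mu_L}$ by \eqref{eq:BL}. The remaining terms of $\rho^\star\Psi(y)$ are bounded by Lemma~\ref{lem:product}.
\end{proof}

The lower bounds rely on the fact that a non-Gaussian force always carries some microscopic noise.

\begin{lemma}\label{lem:noise}
Assume \Hyp{H1} and \Hyp{H2}, and that none of the $V_e$ is quadratic. For all large $L$, we have $\|\rho_G\|_2\gtrsim1$ and $\|\rho_G\|_{-1}\gtrsim1$, uniformly in $G$.
\end{lemma}
\begin{proof}
We first show that for every deterministic $\xi\in\R^{\Es}$,
\begin{equation}\label{eq:noise}
\pi(|\D^*(a\xi)|^2)\gtrsim|\xi|^2 .
\end{equation}
Let $e$ be an edge with endpoints $x$ and $x'$, and let $\Var_{x'}$ be the conditional variance on the lines parallel to $\bar\delta_{x'}$. Among the edges at $x$, only $e$ has an increment that varies along these lines. Hence
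\[
\pi\big(\D^*(a\xi)(x)^2\big)\geq\xi(e)^2\,\pi\big(\Var_{x'}(a(e))\big).
\]
The conditional law of $\D\phi(e)$ has a potential with second derivative in $[2dm,2dM]$. Also $\pi(\D\phi(e)^2)\leq1/m$ by \eqref{eq:BL}, so with probability at least $1/2$ the conditional mean is at most $\sqrt{2/m}$ in absolute value. On this event the conditional density is at least $c\,\rme^{-Ct^2}$ at every $t\in\R$. As $V_e''$ is continuous and not constant, $\pi(\Var_{x'}(a(e)))\gtrsim1$. Summing over $x$ proves \eqref{eq:noise}.

Put $\xi_i=L\,\D h_i$. These vectors are orthogonal, with $|\xi_i|\asymp1$ and $|\xi_i|_\infty\lesssim N^{-1/2}$. We have $\nabla z_i=\D^*(a\xi_i)$ and $\nabla^2z_i=\D^*(V'''(\D\phi)\xi_i)\D$, so
\begin{equation}\label{eq:z}
|\nabla z_i|+\|\nabla^2z_i\|_{\HS}\lesssim1 .
\end{equation}
Let $\Gamma_{ij}=\ps{\nabla z_i}{\nabla z_j}$. By \eqref{eq:noise}, $\pi(\Gamma)\succeq cI_p$. As a function of $\D\phi$, the entry $\Gamma_{ij}$ has partial derivatives $O(1/N)$. Since $\D Q^{-1}\D^*$ is an orthogonal projection, \eqref{eq:BL} gives $\Var_\pi(\Gamma_{ij})\lesssim1/N$.

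Let $\beta=\cn G$. By \eqref{eq:equiv} and the Cauchy--Schwarz inequality,
\[
\Big\|\sum_i\partial_iG(y)\nabla z_i\Big\|_2^2\geq(c-CN^{-1/2})\beta^2 .
\]
Each derivative that falls on $y$ carries a factor $1/L$. So by \eqref{eq:Lg},
\[
\Big\|\nabla\rho_G+\sum_i\partial_iG(y)\nabla z_i\Big\|_2\lesssim(1+\beta)/L .
\]
Moreover $\|\nabla\rho_G\|_2+\|\gen\rho_G\|_2\lesssim1+\beta$, by \eqref{eq:z} and \eqref{eq:Bochner}.

Since $\|\gen g\|_2\lesssim\beta$ and $\Var_\pi(f)\asymp1$, there is $\beta_0>0$ such that $\|\rho_G\|_2\gtrsim1$ whenever $\beta\leq\beta_0$. If $\beta>\beta_0$ and $L$ is large, the last two displays give $\|\nabla\rho_G\|_2\gtrsim1+\beta$, and we use $\|\nabla\rho_G\|_2^2\leq\|\rho_G\|_2\|\gen\rho_G\|_2$. In both cases $\|\rho_G\|_2\gtrsim1+\beta$. The second claim follows from $\|\rho_G\|_2^2\leq\|\rho_G\|_{-1}\|\nabla\rho_G\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
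By \eqref{eq:equiv}, $\Var_\pi(f)\asymp1$ and $\|\nabla f\|_2\asymp1/L$. So (i) follows from \eqref{eq:BL} and \eqref{eq:lower}. Statement (ii) is Lemma~\ref{lem:optimal} with $\Psi=1$.

For (iii), let $\rho$ be the residual of $\gzv$. By \eqref{eq:normal} it is orthogonal to $\gen\gzv$, so Lemma~\ref{lem:noise} gives
\[
1\lesssim\|\rho\|_2^2=\Cov_\pi(\rho,f)\leq\|\rho\|_{-1}\|\nabla f\|_2\lesssim\|\rho\|_{-1}/L .
\]
The matching upper bound follows from \eqref{eq:BL} and $\|\rho\|_2^2\leq\Var_\pi(f)$. The lower bound for $g^\star$ is part of Lemma~\ref{lem:noise}.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:local}, Theorem~\ref{thm:data} and Proposition~\ref{prop:post}}\label{sec:proof-rest}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $\mathcal E$ be the Dirichlet form of the sampler, and $\mathcal V(\psi)=\sum_x\pi(\Var_x\psi)$. Then $\gamma\mathcal V\leq\mathcal E\leq2\mathcal V$. By reversibility,
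\[
\vl(f)=2\sup_\psi\Cov_\pi(f,\psi)^2/\mathcal E(\psi).
\]
Let $\partial_x$ be the derivative in the direction $\bar\delta_x$. As $\sum_x\bar\delta_x\otimes\bar\delta_x$ is the identity of $\Hs$, we have $|\nabla\psi|^2=\sum_x(\partial_x\psi)^2$ and $\gen=\sum_x\gen_x$, where $\gen_x=\partial_x^2-\partial_xU\,\partial_x$. The Poincar\'e inequality on each line gives $\mathcal V(\psi)\leq(2dm)^{-1}\|\nabla\psi\|_2^2$. This proves the lower bound.

Let $u$ be smooth with compact support. Then $\gen_xu$ has conditional mean zero on the lines parallel to $\bar\delta_x$, so
\[
\Cov_\pi(\gen u,\psi)^2\leq\mathcal V(\psi)\sum_x\|\gen_xu\|_2^2 .
\]
Bochner's identity, first on each line and then on $\Hs$, gives
\[
\sum_x\|\gen_xu\|_2^2=\sum_x\pi\big((\partial_x^2u)^2+\partial_x^2U\,(\partial_xu)^2\big)\leq\|\gen u\|_2^2+2dM\|\nabla u\|_2^2 .
\]
Such functions form a core for $\gen$ \cite{BGL}. Letting $u\to\hat f$ in the graph norm proves the upper bound.

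It remains to bound the marginal variances of the residuals. In Theorem~\ref{thm:linear}, integration by parts and \eqref{eq:Sigma} give
\[
\|\gen g^\star\|_2^2=\ps{\Sigma h}{\pi(\nabla^2U)\Sigma h}\leq(M/m)\Var_\pi(f).
\]
In Theorem~\ref{thm:poly} they are $O(1)$, by Lemma~\ref{lem:optimal} and the definition of $\gzv$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:data}]
A stationary reversible process in continuous time has nonnegative autocovariances. Hence $T\Var(\hat\pi_T(\psi))$ is at most the asymptotic variance of $\psi$. By Proposition~\ref{prop:local}, for both kinds of process,
\begin{equation}\label{eq:finite}
\Var(\hat\pi_T(\psi))\lesssim(\|\psi\|_2^2+\|\psi\|_{-1}^2)/T .
\end{equation}
Let $\mathcal M_T$ be the matrix of the map $(c,G)\mapsto\big(\hat\pi_T((\gen g-c)\Psi(y))\big)_\Psi$, where $g=L^2G(y)$. Its expectation $\mathcal M$ is the matrix of
\[
(c,G)\mapsto\big(-c\,\pi(\Psi(y))-\pi(\ps{\nabla G(y)}{\nabla\Psi(y)})\big)_\Psi .
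\]
The row $\Psi=1$ determines $c$. The other rows then determine $G$ through a Gram matrix that is uniformly positive definite by \eqref{eq:equiv}. So $\|\mathcal M^{-1}\|\lesssim1$.

By \eqref{eq:finite} and \eqref{eq:BL}, the entries of $\mathcal M_T$ have variance $O(L^2/T)$. Outside an event of probability $O(L^2/T)$, the matrix $\mathcal M_T$ is therefore invertible with $\|\mathcal M_T^{-1}\|\lesssim1$. In that case \eqref{eq:estimator} reads
\[
\mathcal M_T\big(\hat c_T-\pi(f),\,\hat G_T-G^\star\big)=-\big(\hat\pi_T(\rho^\star\Psi(y))\big)_\Psi .
\]
By Lemma~\ref{lem:optimal} and \eqref{eq:finite}, the right-hand side has second moment $O(\mu_L/T)$. Chebyshev's inequality gives the first claim.

For the second, the Dirichlet form of $f$ is $O(L^{-2})$ and $\Var_\pi(f)\asymp1$. By Jensen's inequality for the spectral measure, the autocovariance of $f$ at lag $t$ is at least $c\,\rme^{-Ct/L^2}$. Integrating over $[0,T]^2$ completes the proof.
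\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:post}]
The new target $\pi_\Phi$ has density $\rme^{-\Phi(y)}/\pi(\rme^{-\Phi(y)})\asymp1$ with respect to $\pi$. It therefore satisfies a Poincar\'e inequality with constant $O(L^2)$. The density of $y$ under $\pi$ is at least $c\,\rme^{-C|y|^2}$, because the bound $\nabla^2U\preceq MQ$ passes to marginals. So $f$ has variance $\asymp1$, and $\sigma^2_\Phi(f)\asymp L^2$ as in Theorem~\ref{thm:poly}(i).

As in \eqref{eq:residual},
\[
\gen_\Phi g=\mathcal AG(y)+\sum_i\kappa_i^{-1}\partial_iG(y)\,\eta_i,\qquad
\mathcal A=\Delta-\sum_i(\kappa_i^{-1}y_i+\partial_i\Phi)\,\partial_i .
\]
The operator $\mathcal A$ generates an Ornstein--Uhlenbeck process on $\R^p$ perturbed by a bounded drift. Since $\kappa_i\asymp1$, the drift conditions for the functions $(1+|y|^2)^k$ and the minorization conditions on balls hold uniformly in $L$. By Harris' theorem, there is $G$ such that $F+\mathcal AG$ is constant and $G$ grows polynomially, uniformly in $L$. Interior Schauder estimates on balls of radius $(1+|y|)^{-1}$ give the same property for $\nabla G$ and $\nabla^2G$.

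Let $\pi_\Phi(\psi)=0$. Lemma~\ref{lem:product} with $\Psi=\rme^{-\Phi}\partial_iG$ and the Poincar\'e inequality for $\pi_\Phi$ give
\[
|\pi_\Phi((f+\gen_\Phi g)\psi)|\lesssim\sqrt{\mu_L}\,\pi_\Phi(|\nabla\psi|^2)^{1/2},
\]
which is the required bound.
\end{proof}

\section{Fluctuations of the response field}\label{sec:fluct}

This section proves Proposition~\ref{prop:fluct}. We assume \Hyp{H1} throughout, and \Hyp{H2} is used only in the last step.

\subsection{Differentiation with respect to the noise}

Let $\Mal$ denote the Malliavin derivative with respect to $B$, with values in $\mathrm{L}^2(\R;\Hs)$. For $q\geq2$ and $\zeta$ in the Gaussian Sobolev space $\mathrm{W}^{1,q}$, the Gaussian Poincar\'e inequality \cite{Bog} reads
\begin{equation}\label{eq:G1}
\|\zeta-\E\zeta\|_q\leq C_q\|\Mal\zeta\|_q .
\end{equation}
As in \cite{MO}, we also use that for every $\theta>0$,
\begin{equation}\label{eq:G2}
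\|\zeta\|_q\leq\rme^{q^2/(4\theta^2)}\|\zeta\|_2+\theta\|\Mal\zeta\|_q .
\end{equation}
To check this, normalize $\|\zeta\|_q=1$. The logarithmic Sobolev inequality for $|\zeta|^{q/2}$ and H\"older's inequality give $\E[|\zeta|^q\log|\zeta|^q]\leq(q^2/2)\|\Mal\zeta\|_q^2$. Jensen's inequality under the measure $|\zeta|^q\rmd\mathbb P$ gives $\log\E\zeta^2\geq-(1-2/q)\E[|\zeta|^q\log|\zeta|^q]$. So either $\theta\|\Mal\zeta\|_q\geq1$, or $\|\zeta\|_2\geq\rme^{-q^2/(4\theta^2)}$.

Now perturb $\rmd B_t$ in the direction $k_t\,\rmd t$, with $k\in\mathrm{L}^2(\R;\Hs)$. By \eqref{eq:sde} and \eqref{eq:v}, the first variations are
\[
\dot\phi_t=\sqrt2\int_{-\infty}^tP_{s,t}k_s\,\rmd s,\qquad
\dot v_0=-\int_{-\infty}^0P_{t,0}\D^*\big(V'''(\D\phi_t)\,\D v_t\,\D\dot\phi_t\big)\,\rmd t .
\]
For fixed $L$, the propagators decay exponentially on $\Hs$, and $v$ and $V'''$ are bounded. This justifies the differentiation and shows that $v_0$ is Lipschitz along Cameron--Martin directions. Hence $v_0$ belongs to every $\mathrm{W}^{1,q}$ \cite[Chapter 5]{Bog}.

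It is convenient to reverse time. For $0\leq s\leq t$, let $S_{s,t}$ be the transpose of $P_{-t,-s}$. It is the propagator of
\begin{equation}\label{eq:heat}
\partial_tu=-\D^*\check a_t\D u,\qquad\check a_t=a_{-t}.
\end{equation}
Put $b_t(e)=V_e'''(\D\phi_{-t}(e))\,\D v_{-t}(e)$. For every deterministic $u_0\in\R^{\T}$, the formulas above give
\begin{equation}\label{eq:malliavin}
|\Mal\ps{u_0}{v_0}|^2=2\int_0^\infty|W_\tau u_0|^2\,\rmd\tau,\qquad
W_\tau=\int_0^\tau S_{t,\tau}\,\D^*b_t\D\,S_{0,t}\,\rmd t .
\end{equation}

\subsection{Deterministic parabolic estimates}

The estimates of this subsection hold for all continuous coefficients with values in $[m,M]$. They therefore apply both to $S_{s,t}$ and to its transpose. The matrix $S_{s,t}$ is doubly stochastic, and
\begin{equation}\label{eq:energy}
2m\int_s^\infty|\D S_{s,t}u|^2\,\rmd t\leq|u|^2,\qquad
|S_{s,t}u|\leq\rme^{-16m(t-s)/L^2}|u|\quad\text{if }u\in\Hs .
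\end{equation}
We use two classical results, the Nash--Aronson upper bound and Nash's continuity estimate. There are $c,\alpha>0$, depending only on $d,m,M$, such that for $0\leq t\leq L^2$,
\begin{align}
S_{s,s+t}\delta_x(x')&\lesssim(1+t)^{-d/2}\exp\big(-c\dist(x,x')/\sqrt{1+t}\big),\label{eq:aronson}\\
|S_{s,s+t}(\delta_x-\delta_{x'})|_1&\lesssim\big(\dist(x,x')/\sqrt{1+t}\big)^\alpha .\label{eq:nash}
\end{align}
For time dependent coefficients on $\mathbb{Z}^d$, see \cite[Appendix B]{GOS} and \cite{DD}. Estimate \eqref{eq:nash} is the dual form of the H\"older continuity of bounded solutions. Both pass to $\T$ by periodic extension. We may assume $\alpha<1/2$.

Fix a site $o$ and write $\ell(x)=\dist(x,o)$. For an edge $e=(x,x')$, put $\ell(e)=\ell(x)$. For $u\in\Hs$, $r\geq2$ and all $t\geq0$, we claim that
\begin{equation}\label{eq:decay}
|S_{s,s+t}u|_r\lesssim(1+t)^{-\frac d2(1-\frac1r)}\,\rme^{-ct/L^2}\min\big\{|u|_1,\ (1+t)^{-\alpha/2}|\ell^\alpha u|_1\big\}.
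\end{equation}
For $t\leq L^2$, interpolation and \eqref{eq:aronson} bound the $\ell^{r'}\to\ell^r$ norm of $S_{s,s+t}$ by $C(1+t)^{-\frac d2(\frac1{r'}-\frac1r)}$ whenever $1\leq r'\leq r$. We use this on the second half of the time interval. On the first half we use either the $\ell^1$ contraction, or \eqref{eq:nash} with $u=\sum_xu(x)(\delta_x-\delta_o)$. For $t>L^2$, we use these bounds on an initial and a final interval of length $L^2/4$, and \eqref{eq:energy} in between. Powers of $t/L^2$ are absorbed by decreasing $c$.

We also need a weighted energy estimate. Let $T\geq1$ and $\omega=\exp(c_0\ell/\sqrt T)$ with $0<c_0\leq1$. If $\partial_tw=-\D^*\check a_t\D w+\D^*\xi_t$ on an interval $[t_0,t_1]$ of length at most $T$, then
\begin{equation}\label{eq:weighted}
|\omega w_{t_1}|^2+\int_{t_0}^{t_1}|\omega\D w_t|^2\,\rmd t\lesssim|\omega w_{t_0}|^2+\int_{t_0}^{t_1}|\omega\xi_t|^2\,\rmd t .
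\end{equation}
Indeed, test the equation against $\omega^2w$. On an edge $e=(x,x')$ we have $\D(\omega^2w)(e)=\omega(x)^2\D w(e)+w(x')\D(\omega^2)(e)$, with $|\D(\omega^2)(e)|\lesssim T^{-1/2}\omega(x)\omega(x')$. Young's inequality gives
\[
\partial_t|\omega w|^2+m|\omega\D w|^2\lesssim T^{-1}|\omega w|^2+|\omega\xi|^2,
\]
and Gr\"onwall's lemma yields \eqref{eq:weighted}.

The last tool is an estimate of Meyers type.

\begin{lemma}\label{lem:meyers}
There is $r_0>2$, depending only on $d,m,M$, such that for every $T\geq1$ and every solution $u$ of \eqref{eq:heat},
\[
\int_{T/2}^T|\D u_t|_{r_0}^{r_0}\,\rmd t\lesssim T^{-r_0/2}\int_{T/4}^{2T}|u_t|_{r_0}^{r_0}\,\rmd t .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:meyers}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fluct}(i)}

Summing \eqref{eq:G1} and \eqref{eq:malliavin} over $u_0=\delta_x$ gives
\[
\|\chi_h\|_2^2\lesssim\int_0^\infty\E\|W_\tau\|_{\HS}^2\,\rmd\tau .
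\]
Split the integral defining $W_\tau$ at $\tau/2$. The first half is the composition of two maps. The map $u\mapsto(\D S_{0,t}u)_{t\leq\tau/2}$ has norm at most $(2m)^{-1/2}$ into $\mathrm{L}^2([0,\tau/2]\times\Es)$, by \eqref{eq:energy}. The map $\xi\mapsto\int_0^{\tau/2}S_{t,\tau}\D^*(b_t\xi_t)\,\rmd t$ has squared Hilbert--Schmidt norm
\[
\int_0^{\tau/2}\sum_eb_t(e)^2|S_{t,\tau}\D^*\delta_e|^2\,\rmd t\lesssim(1+\tau)^{-d/2-\alpha}\rme^{-c\tau/L^2}\int_0^{\tau/2}|b_t|^2\,\rmd t ,
\]
by \eqref{eq:decay} with $o$ an endpoint of $e$. The transpose of the second half has the same form, with time reversed. By \eqref{eq:energy-v}, $\E|b_t|^2\lesssim\ps h{\Sigma h}$. Therefore
\[
\|\chi_h\|_2^2\lesssim\ps h{\Sigma h}\int_0^\infty(1+\tau)^{1-d/2-\alpha}\rme^{-c\tau/L^2}\,\rmd\tau\lesssim L^{\max(4-d-2\alpha,\,0)}\ps h{\Sigma h},
\]
as claimed. \qed

\subsection{Proof of Proposition~\ref{prop:fluct}(ii)}

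The previous argument gained only $\tau^{-\alpha/2}$ from one gradient of the heat kernel. In dimensions two and three we need the full factor $\tau^{-1/2}$, which holds only on average over space and time. Using it requires high moments of $b$. Put
\[
\Theta_q=\max_{e\in\Es}\|\D v_0(e)\|_q .
\]
This is finite for fixed $L$, and $\|b_t(e)\|_q\leq M\Theta_q$ by stationarity in time.

\begin{lemma}\label{lem:sens}
There is $q\geq4$, depending only on $d,m,M$, such that for all sites $o$ and edges $e$,
\[
\|\Mal v_0(o)\|_q\lesssim\sqrt{\mu_L}\,\Theta_q,\qquad\|\Mal(\D v_0(e))\|_q\lesssim\Theta_q .
\]
\end{lemma}
\begin{proof}
We treat the two cases together. In the first, put $u_0=\delta_o$ and $\nu=0$. In the second, let $o$ be an endpoint of $e$, and put $u_0=\D^*\delta_e$ and $\nu=\alpha/4$. Let $u_t=S_{0,t}u_0$. Its spatial mean $\bar u$ does not depend on $t$. By \eqref{eq:decay}, for $r\geq2$,
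\begin{equation}\label{eq:u}
|u_t-\bar u|_r\lesssim(1+t)^{-\frac d2(1-\frac1r)-2\nu}\rme^{-ct/L^2}.
\end{equation}
The function $w_\tau=W_\tau u_0$ solves
\[
\partial_tw=-\D^*\check a_t\D w+\D^*(b_t\D u_t),\qquad w_0=0 .
\]
Let $T_i=2^i$, $I_0=[0,1]$ and $I_i=[T_i/2,T_i]$ for $i\geq1$. Write $w=\sum_iw^i$, where $w^i$ is generated by the source restricted to the times in $I_i$. Each $w_t^i$ belongs to $\Hs$.

\medskip\noindent\emph{Step 1: the gradient of $u$ on one time block.} On $I_i\times\Es$, let $\lambda_i$ be $T_i^{-d/2-1}$ times the product of Lebesgue measure and counting measure. Put $X=T_i^{(d+1)/2}|\D u_t(e)|$. We claim that for some $c_0\in(0,1]$,
\begin{equation}\label{eq:X}
\|X\|_{\mathrm{L}^{r_0}(\lambda_i)}\lesssim T_i^{-2\nu}\rme^{-cT_i/L^2},\qquad
\big\|\rme^{c_0\ell/\sqrt{T_i}}X\big\|_{\mathrm{L}^2(\lambda_i)}\lesssim1 .
\end{equation}
For $i=0$, these follow from $|u_t|_1\leq2$ and \eqref{eq:weighted}. Let $i\geq1$. The first bound is Lemma~\ref{lem:meyers} for $u-\bar u$, combined with \eqref{eq:u}. If $T_i\leq L^2$ and $c_0$ is small, \eqref{eq:aronson} gives $|\rme^{c_0\ell/\sqrt{T_i}}u_{T_i/2}|^2\lesssim T_i^{-d/2}$, and the second bound follows from \eqref{eq:weighted}. If $T_i>L^2$, the weight is bounded, and it follows from \eqref{eq:energy} and \eqref{eq:u}.

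Define $r_1>2$ by $2/r_1=1/2+1/r_0$, and let $\omega_i=\exp(c_0\ell/(4\sqrt{T_i}))$. H\"older's inequality and \eqref{eq:X} give the deterministic bound
\begin{equation}\label{eq:X2}
\|\omega_i^2X\|_{\mathrm{L}^{r_1}(\lambda_i)}\lesssim T_i^{-\nu}\rme^{-cT_i/L^2}.
\end{equation}

\medskip\noindent\emph{Step 2: the size of $w^i$ while its source acts.} Define $q_0$ by $1/q_0+1/r_1=1/2$, and let $q=\max(q_0,4)$. Put $Z_i=\|\omega_i^{-1}b\|_{\mathrm{L}^{q_0}(\lambda_i)}$. Since $\int\omega_i^{-q_0}\rmd\lambda_i\lesssim1$, Minkowski's inequality gives
\begin{equation}\label{eq:Z}
\|Z_i\|_q\lesssim\Theta_q .
\end{equation}
For $t\in I_i$, by \eqref{eq:weighted}, H\"older's inequality and \eqref{eq:X2},
\begin{equation}\label{eq:wi}
|\omega_iw_t^i|\lesssim T_i^{-d/4}\|\omega_ibX\|_{\mathrm{L}^2(\lambda_i)}\lesssim T_i^{-d/4-\nu}\rme^{-cT_i/L^2}Z_i .
\end{equation}

\medskip\noindent\emph{Step 3: the decay of $w^i$ at later times.} We have $|\ell^\alpha\omega_i^{-1}|\lesssim T_i^{\alpha/2+d/4}$. So \eqref{eq:wi} and the Cauchy--Schwarz inequality give $|\ell^\alpha w^i_{T_i}|_1\lesssim T_i^{\alpha/2-\nu}Z_i$. It follows that for $j\geq i$ and $\tau\in I_j$,
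\begin{equation}\label{eq:wij}
|w_\tau^i|\lesssim T_j^{-d/4-\nu}\,(T_i/T_j)^{\alpha/2-\nu}\,\rme^{-cT_j/L^2}Z_i .
\end{equation}
For $j\geq i+2$ this is \eqref{eq:decay}, because $\tau-T_i\geq T_j/4$. For $j\in\{i,i+1\}$ it follows from \eqref{eq:wi} and the $\ell^2$ contraction.

\medskip\noindent\emph{Step 4: conclusion.} Since $\alpha/2-\nu\geq\alpha/4$, the bounds \eqref{eq:wij} can be summed geometrically over $i\leq j$. By \eqref{eq:Z} and Minkowski's inequality,
\[
\Big\|\int_0^\infty|w_\tau|^2\,\rmd\tau\Big\|_{q/2}\lesssim\Theta_q^2\sum_{j\geq0}T_j^{1-d/2-2\nu}\rme^{-cT_j/L^2}.
\]
The sum is $O(1)$ if $d\geq3$ or $\nu>0$, and $O(\log L)$ if $d=2$ and $\nu=0$. The lemma follows from \eqref{eq:malliavin}.
\end{proof}

Apply \eqref{eq:G2} to $\zeta=\D v_0(e)$ and maximize over $e$. By Lemma~\ref{lem:sens},
\[
\Theta_q\leq\rme^{q^2/(4\theta^2)}\Theta_2+C\theta\,\Theta_q .
\]
As $\Theta_q$ is finite, the choice $\theta=1/(2C)$ gives $\Theta_q\lesssim\Theta_2$. Then \eqref{eq:G1} and Lemma~\ref{lem:sens} give $\|\chi_h(x)\|_q\lesssim\sqrt{\mu_L}\,\Theta_2$ for every site $x$. Hence
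\begin{equation}\label{eq:chi}
\|\chi_h\|_4^2\leq\sum_x\|\chi_h(x)\|_4^2\lesssim\mu_L\,N\Theta_2^2 .
\end{equation}

Assume now \Hyp{H2}, so that the law of $(a_t)_{t\in\R}$ is invariant under the translations of $\T$. Extend $h\mapsto v$ by linearity to complex $h$. A translation multiplies a character $x\mapsto\rme^{\mathrm{i}\ps kx}$ by a constant of modulus one. For the response field of a non-constant character, $\E|\D v_0(e)|^2$ therefore depends only on the direction of $e$, and is at most $N^{-1}\E|\D v_0|^2$. Taking real and imaginary parts and using \eqref{eq:energy-v}, we obtain $N\Theta_2^2\leq2m^{-1}\ps h{\Sigma h}$ for every real Fourier mode $h$. With \eqref{eq:chi}, this proves the $\mathrm{L}^4$ bound.

Finally, the quadratic forms $h\mapsto\|\chi_h\|_2^2$ and $h\mapsto\ps h{\Sigma h}$ are translation invariant, so both are diagonal in the real Fourier basis. The $\mathrm{L}^2$ bound thus extends to all $h\in\Hs$. \qed

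\appendix

\section{Proof of Lemma~\ref{lem:meyers}}\label{app:meyers}

We use the perturbation argument of Meyers \cite{Mey}. Let $\mathcal R=(\partial_t+T^{-1}+MQ)^{-1}$, acting on functions on $\R\times\T$. The operator $M\D\mathcal R\D^*$ has the matrix Fourier multiplier
\[
\frac{M(\rme^{\mathrm{i}k_j}-1)(\rme^{-\mathrm{i}k_l}-1)}{\mathrm{i}\tau+T^{-1}+M\sum_{i=1}^d|\rme^{\mathrm{i}k_i}-1|^2},\qquad1\leq j,l\leq d .
\]
Its norm on $\mathrm{L}^2(\R\times\Es)$ is thus at most one. The entries are continuous and satisfy the conditions of the Marcinkiewicz multiplier theorem on $\R\times[-\pi,\pi]^d$, uniformly in $T$. By that theorem and transference \cite{Gra}, the norm on $\mathrm{L}^4(\R\times\Es)$ is bounded uniformly in $T$ and $L$. By Riesz--Thorin interpolation, we can choose $r_0>2$ such that
\[
(1-m/M)\,\|M\D\mathcal R\D^*\|_{\mathrm{L}^{r_0}\to\mathrm{L}^{r_0}}\leq1-m/(2M).
\]
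The simple random walk satisfies $|\D\rme^{-tQ}\delta_x|_1\lesssim t^{-1/2}$. Young's inequality then gives $\|\D\mathcal R\|_{\mathrm{L}^{r_0}\to\mathrm{L}^{r_0}}\lesssim\sqrt T$.

Let $\vartheta:\R\to[0,1]$ be smooth, equal to one on $[T/2,T]$, supported in $[T/4,2T]$, and such that $|\vartheta'|\lesssim1/T$. The function $w=\vartheta u$ satisfies
\[
(\partial_t+T^{-1}+MQ)w=\D^*\big((M-\check a_t)\D w\big)+(\vartheta'+T^{-1}\vartheta)u .
\]
Apply $\D\mathcal R$ to both sides. Since $0\leq M-\check a_t\leq M-m$,
\[
\|\D w\|_{\mathrm{L}^{r_0}}\leq\Big(1-\frac m{2M}\Big)\|\D w\|_{\mathrm{L}^{r_0}}+CT^{-1/2}\|u\|_{\mathrm{L}^{r_0}([T/4,2T]\times\T)} .
\]
Moving the first term to the left-hand side proves the lemma. \qed

\end{document}
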